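# Robust Contract Design with Two Agents and Private Offers Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract is robust if it performs well however the agents choose among their $\delta$-best responses. With one agent, an optimal robust contract can be computed in polynomial time (Bacchiocchi et al., 2025). We study teams under *private offers*: the principal draws messages from a finitely supported distribution, and each agent learns their own message and their own contract. Our main result is that two agents and four outcomes make the problem undecidable. Given $\delta$ and an explicitly listed instance, no algorithm can tell whether the principal can guarantee utility $1/10$ or cannot guarantee any positive utility. Thus, the optimal value cannot be approximated within any factor, and no computable number of messages suffices to make a profit. We also give a positive result for payments that may depend on messages the agent does not see. With $n$ agents, generic outcome distributions, and all actions other than opting out costing at least $\delta$, robustness then costs at most $2n\sqrt\delta$.

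## 1 Introduction

In a hidden-action principal-agent problem, a principal pays for outcomes in order to influence actions that cannot be observed. The classical theory assumes that agents optimize exactly and resolve any remaining freedom in the principal's favor. Contracts designed under these assumptions may fail when agents are slightly suboptimal.

Bacchiocchi, Gan, Castiglioni, Marchesi, and Gatti (2025) remove both assumptions for a single agent, by evaluating a contract at the worst $\delta$-best response. They prove that this costs the principal at most $2\sqrt\delta$, and that an optimal robust contract can be found in polynomial time. The corresponding problems in Stackelberg games and Bayesian persuasion are NP-hard (Gan et al., 2023; Yang and Zhang, 2024). This suggests that control over payments is what makes robust design tractable.

In this paper, we ask whether that remains true for teams. A team may settle on a bad equilibrium, and the established remedy is to make randomized private offers, so that each agent knows their own contract but is unsure of the others' (Halac et al., 2021). We study this model under approximate best responses. With one agent, it coincides with the model of Bacchiocchi et al. With two, we show that no algorithm solves it, even approximately.

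### 1.1 Results and Techniques

**The price of robustness.** As a preliminary result, we consider a principal who need not tell agents their own contracts. For generic outcome distributions, and provided that all actions other than opting out cost at least $\delta$, this principal can guarantee the non-robust optimum minus $2n\sqrt\delta$ (Proposition 3.1).

**Computing robust schemes.** Our main result concerns private offers. With two agents, four outcomes, and $\delta$ given in the input, it is undecidable whether the robust value is $0$ or at least $1/10$ (Theorem 4.1). The principal may use any non-negative payments and any finite number of messages. The result holds for both pure and mixed equilibria.

We reduce from a problem about finite permutation actions, proved undecidable in the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024, 2025). There are three obstacles.

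1. A distribution over messages need not resemble a permutation action. We build a betting game in which some equilibrium raises alarms unless the messages cluster into the points of a valid action.
2. The principal chooses the agents' payoffs, and so can alter any game that we build. We add actions that make each alteration either smaller than $\delta$ or self-defeating.
3. The principal can bypass the game by sharing the reward. We make efforts complementary, so that the rents caused by strategic uncertainty absorb the whole reward unless the agents monitor each other. Only agents who raise no alarm can monitor.

**The size of robust schemes.** No computable function bounds the number of messages needed to guarantee a profit. Moreover, in some instance a continuum of messages guarantees $1/10$, while no finite scheme guarantees more than $0$ (Section 5).

### 1.2 Related Works

**Worst-case equilibria in teams.** Winter (2004) characterizes optimal public contracts that make effort the unique equilibrium. Halac et al. (2021, 2022) solve the problem with private offers and binary actions, and their model is the closest to ours. Morris et al. (2024) characterize what information alone can implement in binary-action supermodular games. Our theorem shows that no computable characterization of the robust value exists for general action sets and $\delta$-best responses. Ma (1988) removes bad equilibria by letting agents send reports, which our model does not allow.

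**Algorithms for multi-agent contracts.** When the principal selects the equilibrium, Cacciamani et al. (2024) compute near-optimal randomized contracts for explicitly listed instances in polynomial time. Dütting et al. (2025) obtain constant-factor guarantees in every coarse correlated equilibrium for submodular rewards. Ezra et al. (2026) prove NP-hardness of approximation for two agents with succinctly described actions. We know of no earlier undecidability result for one-shot contract design.

**Tools.** The only deep result that we use is Theorem 4.2, which builds on the techniques of MIP\*=RE (Ji et al., 2020). Our clustering argument is inspired by Kun's (2016) decomposition of graphs into expanders, and it uses a contagion bound in the style of Morris (2000). The final payment estimate adapts the ranking argument of Halac et al. (2021).

## 2 Preliminaries

### 2.1 Hidden-Action Problems with Many Agents

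An instance has $n$ agents and a finite set $\Omega$ of outcomes, with rewards $r\in[0,1]^\Omega$. Agent $i$ has a finite action set $A_i$ and costs $c_i:A_i\to[0,1]$. One of these actions, called *opting out*, costs $0$. An action profile $a$ induces a distribution $F_a$ over $\Omega$. In computational statements, all these data are rational and listed explicitly.

A *contract* is a vector $p\in\mathbb R_+^\Omega$. Under contract $p$ and profile $a$, agent $i$ has utility $F_a\cdot p-c_i(a_i)$. The principal's utility is the expected reward minus all expected payments.

### 2.2 Robust Schemes and Approximate Best Responses

A *scheme* $\mathcal S$ consists of disjoint finite message sets $U_1,\dots,U_n$, a distribution $\mu$ on their product, and a contract $p_u$ for every message $u$. Each message has positive probability. The scheme is public. A message profile is drawn from $\mu$, and agent $i$ observes only $u_i$ and is paid according to $p_{u_i}$.

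A strategy profile assigns a distribution over actions to every message. Given $\delta\in(0,1)$, an action is a *$\delta$-best response* at $u$ if its expected utility conditional on $u$ is strictly greater than the maximum minus $\delta$. A profile is a *$\delta$-equilibrium* if it uses only $\delta$-best responses.

Let $\Psi(\mathcal S)$ be the infimum of the principal's utility over all $\delta$-equilibria, and let
$$\mathrm{OPT}(\delta):=\sup_{\mathcal S}\Psi(\mathcal S).$$
Paying nothing shows that $\mathrm{OPT}(\delta)\ge0$. For $n=1$, the value $\Psi(\mathcal S)$ is an average of robust values of single contracts. Hence, $\mathrm{OPT}(\delta)$ is then the quantity computed by Bacchiocchi et al. (2025).

## 3 The Price of Robustness

We first examine a more powerful principal. In a scheme with *hidden terms*, an agent's contract may depend on the entire message profile. Let $\mathrm{OPT}^{\rm hid}(\delta)$ be the robust value of such schemes. Let $\mathrm{OPT}$ be their value when the principal selects an exact equilibrium. The latter can be approximated to any accuracy in polynomial time (Cacciamani et al., 2024, Theorem 3.1).

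**Proposition 3.1.** *Fix $n\ge2$, the action sets, and $\Omega$ with $|\Omega|\ge2$. For every $F$ outside a Lebesgue-null set, the following holds. If all actions other than opting out cost at least $\delta$, then*
$$\mathrm{OPT}-2n\sqrt\delta\le \mathrm{OPT}^{\rm hid}(\delta)\le\mathrm{OPT}.$$

The proof is in the Appendix. It uses rare messages that force known actions, and it makes large payments when colleagues hold those messages. Rare secret recommendations appear in Rahman (2012), and Halac et al. (2021) discuss interdependent pay in their binary model. We combine these ideas with the reward-sharing argument of Dütting et al. (2021) and Bacchiocchi et al. (2025).

**Comparison with private offers.** When agents know their own contracts, payments cannot be concentrated on a colleague's rare messages. In all the instances of the next section, paying each agent one third of the reward yields at least $1/8$ in the best equilibrium. Yet it is undecidable whether robustness destroys this entire profit. Those instances do not satisfy the assumptions of Proposition 3.1.

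## 4 Computing Optimal Robust Schemes

**Theorem 4.1.** *There is an algorithm that maps each Turing machine $\mathcal M$ to a rational $\delta\in(0,1)$ and an instance with two agents and four outcomes, such that:*

1. *If $\mathcal M$ halts, then some scheme with payments in $[0,1]$ gives the principal at least $1/10$ in every $\delta$-equilibrium.*
2. *If $\mathcal M$ does not halt, then every scheme has a pure $\delta$-equilibrium that gives the principal at most $0$. Hence, $\mathrm{OPT}(\delta)=0$.*

The tolerance $\delta$ depends on $\mathcal M$. We make no claim for a fixed $\delta$ or for exact equilibria. Throughout this section, $h:=1/1000$.

### 4.1 An Undecidable Problem About Permutations

Let $S$ be a finite nonempty set, and let $S^\pm:=S\cup S^{-1}$. A *permutation action* on a set $X$ assigns a permutation of $X$ to every $s\in S$. For a word $w$ over $S^\pm$, we write $xw$ for the point reached from $x$ by applying the letters of $w$ from left to right. Given a finite set $W_0$ of words and a family $\mathcal D$ of subsets of $W_0$, a point $x$ is *accepted* if $\{w\in W_0: xw=x\}\in\mathcal D$.

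**Theorem 4.2** (Bowen et al., 2024, 2025). *From a Turing machine $\mathcal M$, one can compute $S$, $W_0$, $\mathcal D$, and a rational $\lambda\in(0,1]$ such that:*

1. *If $\mathcal M$ halts, then all points are accepted in some permutation action on a finite nonempty set.*
2. *Otherwise, in every such action, at least a $\lambda$ fraction of the points are not accepted.*

This combines Theorem 1.1 of the 2025 paper with Main Theorem II of the 2024 paper. These produce a *subgroup test*, namely a distribution over finitely many conditions on which words fix a point. We take $W_0$ to consist of all the words involved, and $\mathcal D$ of the subsets that meet every condition in the support.

We now describe what an accepted point looks like locally. Fix $R\ge2$ at least as large as the length of each word in $W_0$. Let $W$ be the set of all strings over $S^\pm$ of length at most $R$, including the empty string $\varnothing$, and let $Q:=|W|$. The set of *directions* is $\Sigma:=S^\pm\cup\{e\}$, where $e=e^{-1}$ acts as the identity. Let $d:=|\Sigma|$.

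A *class* is a map $k:W\to[Q]$ such that
$$J(k):=\{w\in W_0:k(w)=k(\varnothing)\}\in\mathcal D.$$
Intuitively, $k(w)$ is a name for the point reached by $w$. Let $K$ be the set of classes. We also use a null class $\bot\notin K$.

For $k,k'\in K$, write $k\to_e k'$ if $k=k'$. For $s\in S^\pm$, write $k\to_s k'$ if
$$k(sw)=k'(w)\quad\text{and}\quad k'(s^{-1}w)=k(w)\qquad\text{whenever }|w|<R.$$
Set $m_s(k,k'):=1/|\{s'\in\Sigma:k\to_{s'}k'\}|$ if $k\to_sk'$. In all other cases, including when either class is $\bot$, set $m_s(k,k'):=0$. Then $m_s(k,k')=m_{s^{-1}}(k',k)$ and $\sum_sm_s(k,k')\le1$.

### 4.2 A Betting Game

We first define a game with fixed payoffs. It is played on a *structure*, which consists of message sets $U_1,U_2$, a distribution $\mu$, and a class $k_u\in K\cup\{\bot\}$ for each message.

Let $\eta:=\lambda^2/(12Q^{2C})$, where $C\ge1$ is an absolute integer constant supplied by the proof of Lemma 4.4. Since $d\le Q$, we have $\eta\le1/(12d)$. Choose $T$ such that $(1-\eta)^T\le h^3$.

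**Actions.** An agent chooses one *block* of bits for every pair $(t,k)\in[T]\times K$. We call $t$ a *round*, although all bits are chosen simultaneously. A block contains a free bit $f$ and the following *bets*:
$$b,\qquad z=(z_w)_{w\in W},\qquad (y_s)_{s\in\Sigma},\qquad (y_\zeta)_{\zeta\in\{0,1\}^W}.$$
The *color* of the block is $\mathrm{col}:=f\vee b$.

For an agent of class $k\neq\bot$, block $(t,k)$ is the *active* block in round $t$. The agent *raises an alarm* in that round if the active block has $y_s=1$ for some $s$, or $y_\zeta=1$ for $\zeta$ equal to its own vector $z$. The agent's *current class* in round $t$ is their class if they raised no earlier alarm, and $\bot$ otherwise. An agent is *alive* if their class is not $\bot$ and they raise no alarm in any round.

**Payoffs.** Consider block $(t,k)$. Let $k'$ be the colleague's current class in round $t$, let primes denote the colleague's active bits in that round, and write $m_s=m_s(k,k')$. If $k'=\bot$, then all $m_s$ vanish and the primed bits play no role. The bets have the following returns.

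| Bet | Return |
|---|---|
| $b$ | $m_e(\mathrm{col}'-2/3)$ |
| $z_\varnothing$ | $m_e(\mathrm{col}'-5/6)$ |
| $z_{sw}$, for $s\in S^\pm$ | $m_s(z'_w-1/2)$ |
| $y_s$ | $1-\eta-d\,m_s$ |
| $y_\zeta$ | $\sum_{s\in\Sigma}m_s\mathbf 1[\zeta,z'\text{ conflict in direction }s]-\eta$ |

Here, $\zeta$ and $z'$ *conflict* in direction $s\in S^\pm$ if $\zeta_{sw}\ne z'_w$ for some $|w|<R$. They conflict in direction $e$ if $\zeta\ne z'$, or if $\zeta_w\ne\zeta_\varnothing$ for some $w\in J(k)$.

An agent's *score* $\pi$ is the sum of the returns of all bets set to $1$, over all blocks, whether active or not. We have $|\pi|\le\Lambda$, where $\Lambda$ is $d$ times the number of bets. Two features will be used repeatedly:

- Returns depend neither on the agent's own class nor on their own bits.
- An agent's bits affect the colleague only through active blocks of rounds in which the agent's current class is not $\bot$.

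**The canonical structure.** Suppose that all points of a finite permutation action on $X$ are accepted. Join $x$ to $xw$ whenever $w\in W$ and $xw\neq x$. This graph has maximum degree less than $Q$, so it has a proper coloring $\mathrm{name}:X\to[Q]$. Define $k_x(w):=\mathrm{name}(xw)$. Then $J(k_x)=\{w\in W_0:xw=x\}$, so $k_x$ is a class.

In the *canonical structure*, each $U_i$ is a copy of $X$, and message $x$ has class $k_x$. We draw $x\in X$ and $s\in\Sigma$ uniformly, and send $x$ to agent 1 and $xs$ to agent 2.

**Lemma 4.3.** *In every $\eta$-equilibrium of the betting game on the canonical structure, both agents are alive with probability one.*

*Proof.* Either agent, on receiving $x$, believes that the colleague holds $x'=xs'$ with $s'$ uniform in $\Sigma$. We have $k_x\to_sk_{x'}$ if and only if $x'=xs$. The "if" part is immediate. For the converse, $xs$ and $x'$ have the same name and differ by a word of length at most two, so they coincide. Hence, every function $g$ satisfies
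$$\mathbb E\big[m_s(k_x,k_{x'})\,g(x')\mid x\big]=g(xs)/d.\tag{1}$$

The score is additive. Thus, a bet with expected return at least $\eta$ is surely $1$, and one with expected return at most $-\eta$ is surely $0$. We proceed by induction on the round, assuming that no earlier alarm is raised. Call the two copies of $x$ *twins*.

Suppose that one twin sets $z_\varnothing=1$ with positive probability. By (1), the second twin has color $1$ with probability greater than $5/6-d\eta\ge3/4$. The first twin's bet $b$ then has expected return at least $1/(12d)\ge\eta$, so the first twin surely has color $1$. This forces $b=z_\varnothing=1$ for the second twin, and in turn $z_\varnothing=1$ for the first.

Therefore, $z_\varnothing$ is a deterministic bit $g(x)$ shared by the two twins. By (1) and induction on $|w|$, both twins surely set $z_w=g(xw)$.

Since $xw=x$ for all $w\in J(k_x)$, there is no conflict in any direction $s$ with $m_s>0$. Thus, the bet $y_z$ has expected return $-\eta$. By (1), so does each $y_s$. No alarm is raised. ∎

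### 4.3 Recovering Permutations from an Arbitrary Structure

For any structure, let $U:=U_1\cup U_2$. Set $q(u,v)=q(v,u):=\mu(u,v)/2$ for $u\in U_1$ and $v\in U_2$, and let $q$ vanish on other pairs. Its marginal $\nu(u):=\sum_vq(u,v)$ is a probability distribution on $U$. Let $V:=\{u:k_u\ne\bot\}$.

The next lemma concerns a single round, with $k_u$ read as the current class.

**Lemma 4.4.** *Suppose that $\mathcal M$ does not halt and $V\neq\emptyset$. The active blocks of the messages in $V$ can be filled deterministically so that every bet in them is optimal and the messages raising an alarm have mass at least $\eta\,\nu(V)$.*

*Proof.* Suppose otherwise. We construct a permutation action that contradicts Theorem 4.2.

Rescale $q$ and $\nu$ so that $\nu(V)=1$, and put $\varphi:=\sqrt\eta$. In this proof, $O(\cdot)$ hides a factor bounded by an absolute power of $Q$. Note that $d,R\le Q$. Define
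$$q_s(u,v):=d\,q(u,v)\,m_s(k_u,k_v),\qquad \nu_s(u):=\sum_vq_s(u,v),\qquad \mathrm{cut}(B):=q_e(B,V\setminus B).$$
We have $q_s(u,v)=q_{s^{-1}}(v,u)$. In particular, $q_e$ is symmetric. It only joins messages of the same class.

**Step 1: an equilibrium for every $B\subseteq V$.** Starting from $B$, repeatedly add a message $u$ whose $q_e$-weight into the current set exceeds $\frac23\nu_e(u)$. Let $\bar B$ be the final set. Adding $u$ decreases the cut by at least $\nu_e(u)/3$. Hence,
$$\nu_e(\bar B\setminus B)\le3\,\mathrm{cut}(B),\qquad \mathrm{cut}(\bar B)\le\mathrm{cut}(B).$$

Set $f=1$ exactly on $B$, and set $b(u)=1$ exactly when $q_e(u,\bar B)>\frac23\nu_e(u)$. The messages of color $1$ are then exactly those in $\bar B$, so the bets $b$ are optimal. Next, set the bets $z_w$ in order of length, and then the bets $y$, each to $1$ exactly when its expected return is positive. Write $z^B_w(u)$ for the resulting bits.

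The set $\{z^B_\varnothing=1\}$ is contained in $\bar B$. Every other $u\in\bar B$ sends weight at least $\nu_e(u)/6$ outside $\bar B$. Therefore,
$$\nu_e\{z^B_\varnothing\ne\mathbf 1_B\}\le9\,\mathrm{cut}(B).$$

By assumption, the messages raising an alarm have mass less than $\eta$. Every other $u\in V$ satisfies $\nu_s(u)\ge(1-\eta)\nu(u)$ for all $s$. Since $\sum_s\nu_s(u)\le d\,\nu(u)$ for every $u$, we get
$$\sum_{u\in V}|\nu_s(u)-\nu(u)|\le2d\eta\qquad\text{for all }s\in\Sigma.\tag{2}$$
Likewise, the bets $y_z$ show that $\sum_sq_s\{\text{conflict in direction }s\}\le2d\eta$. Thus, for every $B$, every $s\in S^\pm$, and all words for which the expressions are defined:

- **(a)** $\nu\{u: z^B_\varnothing(u)\ne\mathbf 1_B(u)\}\le9\,\mathrm{cut}(B)+O(\eta)$;
- **(b)** $q_e\{(u,v):z^B_w(u)\ne z^B_w(v)\}=O(\eta)$;
- **(c)** $q_s\{(u,v):z^B_{sw}(u)\ne z^B_w(v)\}=O(\eta)$;
- **(d)** $\nu\{u:w\in J(k_u),\ z^B_w(u)\ne z^B_\varnothing(u)\}=O(\eta)$.

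**Step 2: a greedy partition.** Let $V_1:=V$. While $V_j$ is nonempty, choose a nonempty $P_j\subseteq V_j$ of minimum mass subject to
$$q_e(P_j,V_j\setminus P_j)\le\varphi\,\nu(P_j),\tag{3}$$
and set $V_{j+1}:=V_j\setminus P_j$. The choice is possible because $V_j$ itself satisfies (3). We obtain a partition $P_1,\dots,P_L$ of $V$ in which every union of parts has cut at most $\varphi$. Let $j(u)$ be the index of the part containing $u$.

All messages in $P_j$ have the same class, which we call $k_j$. Indeed, both sides of (3) are additive when $P_j$ is split by class, so otherwise a smaller set would satisfy (3).

**Step 3: nearby sets with much smaller cuts.** Draw $\xi\in\{0,1\}^L$ uniformly, and let $B_\xi$ be the union of the parts with $\xi_j=1$. Define the Boolean functions
$$H_{w,u}(\xi):=z_w^{B_\xi}(u),\qquad\chi_j(\xi):=\xi_j.$$
Let $\mathrm{dist}$ denote the probability that two such functions differ. Distinct functions $\chi_j$ are at distance $1/2$. Averaging (a) and (b) over $\xi$ gives
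$$\sum_u\nu(u)\,\mathrm{dist}(H_{\varnothing,u},\chi_{j(u)})=O(\varphi),\qquad\sum_{u,v}q_e(u,v)\,\mathrm{dist}(H_{\varnothing,u},H_{\varnothing,v})=O(\eta).$$

For a radius $\varrho\in[1/8,1/4]$, the sets $P'_j:=\{u\in V:\mathrm{dist}(H_{\varnothing,u},\chi_j)<\varrho\}$ are disjoint. If $\varrho$ is uniform, the probability that some $P'_j$ contains $u$ but not $v$ is at most $8\,\mathrm{dist}(H_{\varnothing,u},H_{\varnothing,v})$. We can therefore fix $\varrho$ so that
$$\sum_j\mathrm{cut}(P'_j)=O(\eta),\qquad\sum_j\nu(P_j\triangle P'_j)=O(\varphi).\tag{4}$$
The second bound follows from Markov's inequality and disjointness.

**Step 4: sets with small cuts are nearly unions of parts.** Let $Z\subseteq V$ satisfy $\mathrm{cut}(Z)=O(\eta)$, and put $E_j:=P'_j\cap Z\cap V_j$. Then
$$q_e(E_j,V_j\setminus E_j)\le\epsilon_j:=\mathrm{cut}(P'_j)+q_e(P'_j\cap Z,V\setminus Z),$$
and $\sum_j\epsilon_j=O(\eta)$. By the minimality of $P_j$, one of two cases holds:

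- $\nu(E_j)\le\epsilon_j/\varphi$. Then $\nu(P_j\cap Z)\le\epsilon_j/\varphi+\nu(P_j\setminus P'_j)$.
- $\nu(E_j)\ge\nu(P_j)$. Since $E_j\subseteq(P_j\cap Z)\cup(P'_j\setminus P_j)$, we get $\nu(P_j\setminus Z)\le\nu(P'_j\setminus P_j)$.

Summing over $j$, and using (4) and $\eta/\varphi=\varphi$, we obtain
$$\sum_j\min\{\nu(P_j\cap Z),\nu(P_j\setminus Z)\}=O(\varphi).$$

By (b), this applies to every set $\{z_w^{B_\xi}=1\}$. Let $G_{w,j}(\xi)$ be a $\nu$-majority value of $H_{w,u}(\xi)$ over $u\in P_j$. Then
$$\sum_u\nu(u)\,\mathrm{dist}(H_{w,u},G_{w,j(u)})=O(\varphi).$$
Combining this with (2), (a), (c), and (d) through the triangle inequality yields
$$\begin{aligned}
\sum_j\nu(P_j)\,\mathrm{dist}(G_{\varnothing,j},\chi_j)&=O(\varphi),\\
\sum_{j,j'}q_s(P_j,P_{j'})\,\mathrm{dist}(G_{sw,j},G_{w,j'})&=O(\varphi),\\
\sum_{j:\,w\in J(k_j)}\nu(P_j)\,\mathrm{dist}(G_{w,j},G_{\varnothing,j})&=O(\varphi).
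\end{aligned}\tag{5}$$

**Step 5: partial bijections between parts.** Let $\kappa:=1/(4R+12)$. Call $j$ *sound* if $\mathrm{dist}(G_{\varnothing,j},\chi_j)\le\kappa$ and $\mathrm{dist}(G_{w,j},G_{\varnothing,j})\le\kappa$ for all $w\in J(k_j)$. For $s\in S^\pm$, call $(j,j')$ an *$s$-link* if both indices are sound, $k_j\to_sk_{j'}$, and
$$\mathrm{dist}(G_{sw,j},G_{w,j'})\le\kappa,\qquad\mathrm{dist}(G_{s^{-1}w,j'},G_{w,j})\le\kappa\qquad\text{for all }|w|<R.$$
By (2), (5), and Markov's inequality, the pairs that are not $s$-links carry $q_s$-mass $O(\varphi)$.

The reverse of an $s$-link is an $s^{-1}$-link. An $s$-link also satisfies $\mathrm{dist}(G_{s,j},\chi_{j'})\le2\kappa<1/4$, so $j$ determines $j'$. Thus, the $s$-links form a partial bijection $\sigma_s$ with inverse $\sigma_{s^{-1}}$.

Both marginals of $q_s$ are $O(\eta)$-close to $\nu$, and all but $O(\varphi)$ of its mass lies on links. Comparing both $\nu(P_j)$ and $\nu(P_{\sigma_sj})$ with $q_s(P_j,P_{\sigma_sj})$ gives
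$$\sum_{j\notin\mathrm{dom}\,\sigma_s}\nu(P_j)+\sum_{j\in\mathrm{dom}\,\sigma_s}|\nu(P_j)-\nu(P_{\sigma_sj})|=O(\varphi).\tag{6}$$

**Step 6: a permutation action.** Choose an integer $D\ge L/\varphi$, and let
$$X:=\{(j,l)\in[L]\times\mathbb N:\ 1\le l\le D\,\nu(P_j)\}.$$
Then $|X|\ge(1-\varphi)D$. Define $(j,l)\mapsto(\sigma_sj,l)$ whenever the image exists and lies in $X$. By (6), this partial bijection is undefined on an $O(\varphi)$ fraction of $X$. For each $s\in S$, extend it arbitrarily to a permutation. The inverse permutation extends the partial map of $s^{-1}$.

Call $x$ *regular* if all the partial maps are defined at $xw$ for every $w\in W$. Permutations preserve cardinality, so a union bound shows that all but an $O(\varphi)$ fraction of the points are regular.

Let $x=(j,l)$ be regular, so that $j$ is sound, and let $w\in W_0$. The path of $w$ from $x$ follows links and ends at some $(j',l)$. Applying the link conditions along this path gives
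$$k_j(w)=k_{j'}(\varnothing),\qquad\mathrm{dist}(G_{w,j},\chi_{j'})\le(R+1)\kappa.$$
If $xw=x$, the first relation gives $w\in J(k_j)$. Conversely, if $w\in J(k_j)$, then soundness gives $\mathrm{dist}(\chi_j,\chi_{j'})\le(R+3)\kappa<1/2$. This forces $j'=j$, that is, $xw=x$.

Hence, the words of $W_0$ that fix $x$ form the set $J(k_j)\in\mathcal D$, and every regular point is accepted. The fraction of points that are not accepted is thus at most $Q^C\sqrt\eta$, for an absolute constant $C$. By the choice of $\eta$, this is less than $\lambda$, contradicting Theorem 4.2. ∎

Repeating the argument eliminates almost all messages.

**Lemma 4.5.** *If $\mathcal M$ does not halt, then on every structure the betting game has a pure exact equilibrium with $\nu(\mathrm{alive})\le h^3\nu(V)$.*

*Proof.* Apply Lemma 4.4 to rounds $1,\dots,T$ in order, each time with the current classes. In each round, the mass of messages whose current class is not $\bot$ is multiplied by at most $1-\eta$. Later rounds do not affect the returns of earlier ones. The bits left unspecified affect no return, so they can be set optimally. ∎

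### 4.4 The Contract Instance

Let $\Omega=\{0,1,2,3\}$ and $r=(0,0,0,1)$. Outcome $i\in\{1,2\}$ serves as a performance signal for agent $i$. From now on, $j$ denotes the colleague of $i$.

Identify $K$ with $\{1,\dots,|K|\}$, let $N:=|K|+1$, and set
$$\theta_k:=\frac12+h+\frac{hk}{N},\qquad\tau_k:=\theta_k-\frac h{2N},\qquad\delta:=\min\Big\{\frac{h^2}{2N^2},\frac{h\eta}{8\Lambda}\Big\}.$$

An action of agent $i$ has four components:

- a *level* $\ell_i\in\{0,\dots,|K|\}$;
- a *flag* $\psi_i\in\{-,0,+\}$;
- an action of the betting game;
- an *effort*, which is one of *shirk*, *fake*, and *work*.

The agent's class is $\ell_i$ if $\ell_i\ge1$ and $\psi_i=0$, and it is $\bot$ otherwise. An action profile therefore determines scores $\pi_i$ and indicators $\mathrm{alive}_i$. Let $\mathrm{work}_i$ indicate working, and let $\mathrm{busy}_i$ indicate faking or working. The outcome probabilities are
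$$F(i)=3h+\frac{h\ell_i}N+\frac{h\pi_i}{4\Lambda}+M_i\quad(i=1,2),\qquad M_i:=\begin{cases}-h&\text{if }\psi_j=-,\\ \frac14\,\mathrm{alive}_j\,\mathrm{busy}_i&\text{if }\psi_j=0,\\ \frac14+h&\text{if }\psi_j=+,\end{cases}$$
$$F(3)=\tfrac38\,\mathrm{work}_1\mathrm{work}_2+h(\mathrm{work}_1+\mathrm{work}_2).$$
Outcome $0$ receives the remaining probability, which is positive because $h\le F(i)\le\frac14+6h$ for $i=1,2$. The cost of an action is
$$c_i=\frac{\mathrm{busy}_i}8+\frac hN\sum_{l=1}^{\ell_i}\tau_l+\Big(1+\frac h2\Big)\delta\cdot\mathbf 1[\psi_i\ne0].$$
Shirking at level $0$ with flag $0$ costs nothing and serves as opting out.

Intuitively, the level turns the size of a bonus into a class. An alive colleague acts as a monitor, making effort cheap to reward. The flag removes from the betting game any agent who has a noticeable stake in the colleague's signal.

### 4.5 Putting the Pieces Together

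*Proof of Theorem 4.1.* The instance and $\delta$ are computable from $\mathcal M$.

**Case 1: $\mathcal M$ halts.** Take the canonical structure of a permutation action in which all points are accepted. When agent $i$ receives a message of class $k$, pay $\theta_k$ on outcome $i$, pay $h$ on outcome $3$, and pay nothing otherwise.

The agent's utility is then a sum of four terms, one for each component of their action. In any $\delta$-equilibrium, the following hold.

- The flag is $0$, since another flag costs more than $\delta$ and brings nothing.
- The level is $k$, since another level loses at least $h^2/(2N^2)\ge\delta$.
- The bits form an $\eta$-equilibrium of the betting game, since the score has weight at least $h/(8\Lambda)$. By Lemma 4.3, both agents are alive.
- Both agents work, since working beats faking by at least $h^2\ge\delta$, and it beats shirking by at least $\theta_k/4-1/8\ge h/4\ge\delta$.

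Here $F(i)\le\frac14+5h$ for $i=1,2$, so the principal obtains at least
$$(1-2h)\Big(\frac38+2h\Big)-2\Big(\frac12+2h\Big)\Big(\frac14+5h\Big)>\frac1{10}.$$

**Case 2: $\mathcal M$ does not halt.** Fix any scheme, and define $q$ and $\nu$ as in Section 4.3. For a message $u$ of agent $i$, put
$$\alpha_u:=p_u(i)-p_u(0),\qquad\beta_u:=p_u(j)-p_u(0),\qquad\rho_u:=p_u(3)-p_u(0).$$
Given the colleague's strategy, let $\gamma_u$ be the probability that the colleague is alive, and let $\bar x_u$ be the probability that the colleague works, both conditional on $u$. Let $Y:=h\pi_j/(4\Lambda)+M_j$. Up to a quantity that the agent cannot affect, the utility at $u$ is the sum of
$$\begin{aligned}
\text{(I)}\quad&\frac hN\sum_{l=1}^{\ell_i}(\alpha_u-\tau_l),\\
\text{(II)}\quad&\frac{\alpha_uh}{4\Lambda}\,\mathbb E[\pi_i\mid u],\\
\text{(III)}\quad&\mathrm{busy}_i\Big(\frac{\alpha_u\gamma_u}4-\frac18\Big)+\mathrm{work}_i\,\rho_u\Big(h+\frac38\bar x_u\Big),\\
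\text{(IV)}\quad&\beta_u\,\mathbb E[Y\mid u]-\Big(1+\frac h2\Big)\delta\cdot\mathbf 1[\psi_i\ne0].
\end{aligned}$$
We construct a pure profile in which every message maximizes (I), (II), and (III), and loses less than $\delta$ in (IV). Such a profile is a $\delta$-equilibrium.

*Flags.* If $|\beta_u|\le\delta$, choose flag $0$. Since $Y$ ranges over an interval of length less than $1/2$, the loss in (IV) is at most $\delta/2$, whatever the other components are.

If $|\beta_u|>\delta$, choose the flag with the sign of $\beta_u$. The agent's class is then $\bot$, so $Y$ does not depend on their other components, and the opposite flag is worse. Flag $0$ gives $Y\in[-h/4,\,1/4+h/4]$. Flag $-$ gives $Y\le-3h/4$, and flag $+$ gives $Y\ge1/4+3h/4$. Hence, the loss in (IV) relative to any action with flag $0$ is at most $(1+h/2)\delta-|\beta_u|h/2<\delta$.

*Levels.* Choose a level maximizing (I). Every message now has a class, so we have a structure. Every $u\in V$ has a positive level, and therefore $\alpha_u\ge\tau_1>1/2$.

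*Bits.* Use the equilibrium of Lemma 4.5, which maximizes (II) on $V$. At messages outside $V$, reset the bits to maximize (II). This changes no return and makes no message alive.

*Efforts.* Start with an empty set $E$ of workers. While there is some $u\notin E$ with $\rho_u>0$ and
$$\frac{\alpha_u\gamma_u}4+\rho_u\Big(h+\frac38\cdot\frac{q(u,E)}{\nu(u)}\Big)>\frac18,\tag{7}$$
add it to $E$. Let $x_u$ be the value of $q(u,E)/\nu(u)$ at that moment. When the process stops, the messages in $E$ work, and every other message takes the better of shirking and faking.

This maximizes (III). For $u\in E$, inequality (7) remains true as $E$ grows, and working beats faking. For $u\notin E$ with $\rho_u>0$, working is no better than shirking. For $\rho_u\le0$, working is no better than faking.

*The principal's utility.* Let $\Pi_u$ be the expected payment to the holder of $u$, conditional on $u$. The total expected payment is $\Pi=2\sum_u\nu(u)\Pi_u$. Let $P$ be the probability that both agents work. The expected reward is $\frac38P+2h\,\nu(E)$. We show that it is at most $\Pi$.

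First, $F(i)\ge h$ gives $\Pi_u\ge h\alpha_u$ for all $u$. Thus $\Pi\ge h\,\nu(V)$, and
$$\sum_u\nu(u)\gamma_u=\nu(\mathrm{alive})\le h^3\nu(V)\le h^2\Pi.\tag{8}$$

Second, a worker $u$ has $\mathbb E[F(i)\mid u]\ge\gamma_u/4$ and $\mathbb E[F(3)\mid u]\ge h+\frac38\bar x_u$. By (7), $\Pi_u\ge1/8$. Hence,
$$\nu(E)\le4\Pi.\tag{9}$$

Third, for a worker $u$, substitute $\alpha_u\le\Pi_u/h$ and $\rho_u\le\Pi_u/(h+\frac38\bar x_u)$ into (7), and multiply by $\bar x_u\le1$. This gives
$$\frac{\bar x_u}8\le\Pi_u\,g_u,\qquad\text{where }g_u:=x_u+3h+\frac{\gamma_u}{4h}>0.$$
Since $\bar x_u\ge\bar x_u^2\ge4g_u(\bar x_u-g_u)$, we obtain $2\Pi_u\ge\bar x_u-g_u$.

Finally, $\sum_{u\in E}\nu(u)\bar x_u=P$. Also, $\sum_{u\in E}\nu(u)x_u=P/2$, because each pair of workers is counted only when its later member is added. Summing over workers and using (8) and (9),
$$\Pi\ge\frac P2-12h\Pi-\frac h4\Pi.$$
Therefore, the expected reward is at most $\frac34(1+13h)\Pi+8h\Pi\le\Pi$, and the principal's utility is at most $0$. ∎

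## 5 The Size of Robust Schemes

When the principal selects the equilibrium and terms may be hidden, one message per action suffices. Robust private offers admit no bound of this kind.

**Corollary 5.1.** *Consider instances with two agents and four outcomes, with $\delta$ given in the input.*

1. *Deciding whether $\mathrm{OPT}(\delta)>0$ is complete for the recursively enumerable languages.*
2. *No algorithm approximates $\mathrm{OPT}(\delta)$ within any finite factor, or within an additive error smaller than $1/20$.*
3. *No computable function of the input bounds the number of messages needed to achieve $\Psi>0$ whenever $\mathrm{OPT}(\delta)>0$.*

*Proof.* For a fixed number of messages, the existence of a scheme with $\Psi>0$ is a first-order sentence over the reals. It is therefore decidable by Tarski's theorem. Trying all numbers of messages shows that the problem is recursively enumerable, and a computable bound would make it decidable. All three claims now follow from Theorem 4.1. ∎

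Finite schemes do not even approximate infinite ones. In a *Borel scheme*, message sets are standard Borel spaces, contracts and strategies are measurable, and best-response conditions hold almost surely.

**Corollary 5.2.** *There are $\delta\in(0,1)$ and an instance with two agents and four outcomes such that $\mathrm{OPT}(\delta)=0$, while some Borel scheme has a $\delta$-equilibrium and gives the principal at least $1/10$ in every $\delta$-equilibrium.*

The proof is in the Appendix.

## Appendix

### Proof of Proposition 3.1

The upper bound holds because every scheme has an exact equilibrium, which is also a $\delta$-equilibrium.

For the lower bound, fix an outcome $\omega^\circ$. For an agent $i$ and a nonempty $B\subseteq A_{-i}$, define $v_B(a_i):=(F_{a_i,b}(\omega^\circ))_{b\in B}$. We assume that, for all $i$ and $B$, the vectors of any $|B|+1$ or fewer distinct actions are affinely independent. This excludes only a null set of $F$.

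Suppose that $\mu$ has full support. Given any vectors $x_i(u)\in\mathbb R_+^\Omega$, give agent $i$ the contract $x_i(u)/\mu(u_{-i}\mid u_i)$ at message profile $u$. Under strategies $\sigma$, the expected payment at $u_i$ for action $a_i$ is then
$$\sum_{u_{-i}}x_i(u)\cdot F_{a_i,\sigma(u_{-i})},\tag{10}$$
where $F$ is extended multilinearly. Thus, incentives can be designed independently of $\mu$.

**Forcing actions.** We build sets $B_i\subseteq A_i$, together with a message for each action in $B_i$ that forces it in every $\delta$-equilibrium. Initially, $B_i$ contains only opting out. By the assumption on costs, a message with zero payments forces it.

Suppose that some $a_i\notin B_i$ gives a vertex of the convex hull of $v_{B_{-i}}(A_i)$. Some linear functional is then larger at $a_i$ than at every other action by at least $2$. Up to a constant, it has the form (10). Indeed, when the colleagues hold the messages forcing $b$, we pay on $\omega^\circ$ if the coefficient of $b$ is positive, and on all other outcomes if it is negative. A new message with these payments forces $a_i$, and we add $a_i$ to $B_i$.

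When no addition is possible, $v_{B_{-i}}(A_i)$ lies in the convex hull of $v_{B_{-i}}(B_i)$ for every $i$. If $B_i\ne A_i$, affine independence implies $|B_i|>\prod_{j\ne i}|B_j|$. This can hold for at most one agent.

For that agent, all actions of all colleagues can be forced. The same construction therefore forces every vertex of the convex hull of the full vectors $(F_{a_i,b})_{b\in A_{-i}}$. Each remaining action has the same outcome distributions as a fixed mixture of these vertices. Consequently, payments of the form (10) can simulate any fixed actions of the colleagues.

**Sharing the reward.** By the revelation principle, $\mathrm{OPT}$ is approached by schemes that draw recommendations $a\sim\mu^*$, pay according to contracts $p_i(a)$, and make obedience an exact equilibrium. Fix one, and let $\varepsilon:=\sqrt\delta$.

Add a *main* message for each action that is recommended with positive probability, and write $\sigma_j(a_j)$ for the play at that message. Using (10), pay agent $i$, at main message $a_i$ and for action $a'_i$, the expected amount
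$$\mathbb E_{a\sim\mu^*}\Big[(1-\varepsilon)\,p_i(a)\cdot F_{a'_i,a_{-i}}+\varepsilon\,r\cdot F_{\sigma_1(a_1),\dots,\sigma_{i-1}(a_{i-1}),a'_i,a_{i+1},\dots,a_n}\ \Big|\ a_i\Big].$$

Fix a $\delta$-equilibrium $\sigma$. Under $\mu^*$, let $R_i$ be the expected reward when agents $1,\dots,i$ follow $\sigma$ and the others obey. Let $P_i$ and $C_i$ be agent $i$'s expected payment and cost in the original scheme. Let $P'_i$ and $C'_i$ be the same quantities when agent $i$ alone switches to $\sigma_i$. Approximate optimality and obedience give, respectively,
$$(1-\varepsilon)P'_i+\varepsilon R_i-C'_i\ge(1-\varepsilon)P_i+\varepsilon R_{i-1}-C_i-\delta,\qquad P_i-C_i\ge P'_i-C'_i.$$
Adding them yields $R_i-P'_i\ge R_{i-1}-P_i-\delta/\varepsilon$. Summing over $i$ and using $R_i\le1$,
$$R_n-\sum_i\big[(1-\varepsilon)P'_i+\varepsilon R_i\big]\ge R_0-\sum_iP_i-2n\sqrt\delta.$$

Finally, let $\mu$ draw main messages from $\mu^*$ with probability $1-\gamma$, and a uniform message profile otherwise. By (10), the set of $\delta$-equilibria does not depend on $\gamma\in(0,1)$. As $\gamma\to0$, the principal's utility converges to the left-hand side above, uniformly over strategies. Since $R_0-\sum_iP_i$ can be arbitrarily close to $\mathrm{OPT}$, the claim follows. ∎

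### Proof of Corollary 5.2

The *ergodic value* of a subgroup test is its maximum acceptance probability over conjugation-invariant random subgroups of the free group on $S$. The maximum is attained by compactness. It can be computably approximated from above (Bowen et al., 2024, Theorem 1.10).

For a halting machine, the test behind Theorem 4.2 has ergodic value $1$. If the value were smaller than $1$ for every non-halting machine, then non-halting would be recursively enumerable. Hence, some non-halting $\mathcal M$ has ergodic value $1$. By Theorem 4.1, its instance has $\mathrm{OPT}(\delta)=0$.

Every invariant random subgroup is the stabilizer of a random point in a measure-preserving action on a standard probability space $X$ (Abért et al., 2014). We thus obtain such an action in which, after removing an invariant null set, all points are accepted. A Borel graph of maximum degree less than $Q$ has a Borel proper coloring with $Q$ colors (Kechris et al., 1999). Therefore, the canonical structure and the contracts of Case 1 define a Borel scheme on $X$.

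Since the action preserves the measure, identity (1) holds for both agents. Given a $\delta$-equilibrium, remove the orbits on which a best-response condition fails. They form a null set. On the remaining points, the proofs of Lemma 4.3 and Case 1 apply without change, so the principal obtains at least $1/10$.

A $\delta$-equilibrium exists: each agent chooses the level of their class, flag $0$, all bits equal to $0$, and work. ∎
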